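\documentclass[aps,pre,onecolumn]{revtex4}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\kk}{\langle k\rangle}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\title{Sharp limits to predicting the firing rate of pulse-coupled excitable elements on highly heterogeneous networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how accurately the mean firing rate of excitable leaky integrate-and-fire neurons can be predicted on highly heterogeneous random networks, which include uncorrelated scale-free networks with exponent $\gamma=2$ or $\gamma\to2$. The coupling is homogeneous, and one pulse fires a resting neuron but not one that has just been reset. We prove that the rates of the self-sustained states asymptotically fill an explicit interval, whose width is of order $1/\kk$ in the scale-free case. No estimate that ignores the initial condition can have a worst-case error below half this width, and we give one that attains it. We also compute the stationary rate and the global signal that follow a single spike. Both depend on which neuron was stimulated. For every fixed $\gamma>2$ close enough to $2$, the rate that follows stimulation of the largest hub has no limit as the network grows.
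\end{abstract}

\maketitle

\section{Introduction}

The mean firing rate is one of the oldest objects of study in networks of spiking neurons. When each neuron receives many weak inputs, it can be estimated through the diffusion approximation \cite{Brunel}, and broad degree distributions can be included by treating each connectivity group separately \cite{Burioni,Pyle}. Much less is known when most neurons have only two or three neighbors. Roxin, Riecke and Solla \cite{Roxin} showed that sparse networks of excitable neurons with delayed pulses can sustain their own activity. Cessac \cite{Cessac} proved that discrete-time dynamics of this kind is generically periodic, but this does not give the value of the rate.

Piedrahita, Mazo, Flor\'{\i}a and Moreno \cite{PMFM} studied these neurons on undirected scale-free networks. Their main result is an approximate self-consistent equation for the mean rate $\alpha$ in terms of the degree distribution. In their simulations it works best when one pulse can fire a resting neuron and $\gamma$ is close to $2$. They also observed, for such couplings, that a single spike generally starts the activity and that the starting procedure hardly affects the rate. We know of no later improvement of their estimate and of no rigorous error bound for it.

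Here we find how far it can be improved, for these couplings and in the limit of high heterogeneity defined in Sec.~\ref{model}. All self-sustained states have the same rate $\alpha_0$ to leading order, although $\alpha_0$ need not solve the equation of Ref.~\cite{PMFM}. At order $1/\kk$ the network no longer determines the rate, and Theorem~\ref{range} gives its exact range. Theorems~\ref{single} and \ref{seeds} show that, on scale-free networks, an uncertainty of the same order remains when only single spikes are allowed as stimuli.

Some ingredients come from earlier work. The role of $k$-cores in sustaining neural activity appears in Ref.~\cite{Schwab}, and the spread of saturation is a form of bootstrap percolation \cite{Amini}. We use the subgraph estimates of Gao and Ohapkin \cite{GO}, which rest on McKay's switching method. The doubly exponential growth of neighborhoods in scale-free networks, and the resulting oscillations in $\ln\ln N$, are known for graph distances and competition processes \cite{HHZ,HK,BHK}. We show that this transient structure leaves a permanent mark on the stationary activity.

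\section{Model}\label{model}

The network $G$ is drawn uniformly from the simple undirected graphs with given degrees $k_1,\dots,k_N$. Let $p(k)$ be the fraction of neurons of degree $k$. By \emph{high heterogeneity} we mean that, as $N\to\infty$,
\begin{equation}\label{H}
2\le k_i\le\sqrt N,\qquad \kk\to\infty,\qquad
\sum_{k<\kk^4}k\,p(k)=o\big(\kk^{1/2}\big).
\end{equation}
The mean degree may diverge arbitrarily slowly.

The main example is the uncorrelated scale-free ensemble \cite{PMFM,Catanzaro}. Its degrees are drawn independently with probability proportional to $k^{-\gamma}$ on $2\le k\le K=\sqrt N$, conditioned on an even sum. Write $\gamma=2+\epsilon$. We will consider two regimes, both of which satisfy Eq.~(\ref{H}) with probability tending to one (see Supplementary):
\begin{itemize}
\item[(A)] $\epsilon=0$, where $\kk\asymp\ln N$.
\item[(B)] $\epsilon\to0$ with $\epsilon^3\ln N\to\infty$, where $\kk\asymp1/\epsilon$. This covers taking $N\to\infty$ first and $\gamma\downarrow2$ afterwards.
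\end{itemize}

The dynamics is that of Ref.~\cite{PMFM}, with the pulse delay as the unit of time. Put $\lambda=e^{-1/\tau_m}$, and let $\chi_i(t)$ be $1$ if $V_i(t)\ge\theta$ and $0$ otherwise. Starting from nonnegative potentials,
\begin{equation}\label{dyn}
V_i(t+1)=\lambda\,[1-\chi_i(t)]\,V_i(t)+(1-\lambda)I_{ext}+g\sum_j a_{ij}\chi_j(t),
\end{equation}
where $a_{ij}$ is the adjacency matrix. The parameters do not depend on $N$ and satisfy
\begin{equation}\label{G}
0<I_{ext}<\theta,\qquad \theta-I_{ext}<g<\theta-(1-\lambda)I_{ext}.
\end{equation}
Equations~(\ref{H}) and (\ref{G}) are assumed throughout. The abbreviation w.h.p.\ means with probability tending to one. Error terms are uniform over the initial conditions and sets of neurons under discussion.

\section{Basic definitions and notation}

Let
\[
m=\left\lceil\frac{\theta-(1-\lambda)I_{ext}}{g}\right\rceil\ge2,
\]
and choose an integer recovery time $R$ with $(1-\lambda^R)I_{ext}+g\ge\theta$, as in Ref.~\cite{Roxin}. Equation~(\ref{dyn}) has three elementary consequences.

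{\bf (D1)} A neuron that receives at least $m$ simultaneous pulses fires. A neuron that fired in the previous step does not fire with fewer.

{\bf (D2)} If a neuron fires at time $t\ge R$, each of its neighbors fires at some time in $[t-R,t+1]$. Indeed, a neighbor that is silent during $[t-R,t]$ has $V(t+1)\ge(1-\lambda^R)I_{ext}+g$.

{\bf (D3)} Suppose one neuron, the \emph{seed}, fires at time $0$ while all others are at rest ($V=I_{ext}$). Then each neuron first fires at a time equal to its distance from the seed.

A step without spikes ends the activity. We call an orbit \emph{self-sustained} if it has no such step. On a connected network, applying (D2) along paths shows that in such an orbit every neuron fires with bounded inter-spike intervals (ISIs). A potential is determined by the pulses received since the last reset, so the orbit visits finitely many states and is eventually periodic. Hence ${\rm Firing~Rate}(t)=N^{-1}\sum_i\chi_i(t)$ has a time average $\alpha$. A neuron is \emph{saturated} if it eventually fires at every step.

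A neuron that receives $k$ pulses at every step has the ISI
\begin{equation}\label{Tk}
T_k=\lceil T(gk)\rceil,\qquad
T(J)=\tau_m\ln\frac{J+(1-\lambda)I_{ext}}{J-(1-\lambda)(\theta-I_{ext})},
\end{equation}
and $T_k=1$ exactly when $k\ge m$. We set
\[
\alpha_0=\sum_k\frac{p(k)}{T_k},\qquad q_k=k\,p(k),\qquad \eta=\frac1{\kk},\qquad M=\sum_ik_i=\frac N\eta .
\]
A set $S$ of neurons has \emph{volume} $\vol S=\sum_{i\in S}k_i$ and \emph{weight} $w(S)=\vol S/M$.

A neuron is \emph{light} if its degree is at most $m$, and \emph{heavy} otherwise. The \emph{hubs} are the neurons of degree at least $\kk^4$. Their set $H$ satisfies
\[
|H|\le\eta^3N,\qquad \zeta:=1-w(H)=o(\eta^{1/2}).
\]
In particular hubs exist, so $\eta\ge N^{-1/8}$.

The components of size one and two in the graph induced by the light neurons are called \emph{monomers} and \emph{dimers}. Their heavy neighbors are their \emph{outer neighbors}. A \emph{driven dimer} of type $(k,l)$ is a pair of adjacent neurons that receive, besides each other's pulses, $k-1$ and $l-1$ pulses at every step. Its ISIs are bounded by (D2), so each of its orbits ends in one of finitely many cycles. The rate of a cycle is the mean of the rates of its two neurons. We write:
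\begin{itemize}
\item $\rho^+_{kl}$ and $\rho^-_{kl}$ for the largest and smallest rates of a cycle;
\item $\rho^{s}_{kl}$ for the rate reached when both neurons fire initially;
\item $\rho^{a}_{kl}$ for the rate reached when the first fires initially and the second is at rest.
\end{itemize}
These numbers do not depend on the network. In type $(m,m)$, by (D1), two neurons that fire together keep doing so, and if only one fires they alternate forever. Thus
\begin{equation}\label{mm}
\rho^s_{mm}=1,\qquad \rho^a_{mm}=1/2 .
\end{equation}

\section{Self-sustained activity}

\subsection{Structure of the networks}

Let $e(S,S')$ be the number of ordered adjacent pairs in $S\times S'$. The following properties are proved in the Supplementary. They hold for all sets at once, so we may apply them to sets selected by the dynamics.

\begin{lemma}\label{net}
W.h.p.\ $G$ is connected and has the following properties.

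(a) For all sets $S,S'$, $e(S,S')=M[w(S)w(S')+o(1)]$.

(b) If $w(S)\ge9/10$ and each heavy neuron outside $S$ has fewer than $m$ neighbors in $S$, then the heavy neurons outside $S$ have volume $o(\eta N)$.

(c) All but $o(\eta N)$ light neurons belong to monomers or dimers.

(d) Let $F\subseteq H$ be arbitrary, $\beta_n(a)=\binom na w(F)^a[1-w(F)]^{n-a}$ and $2\le k,l\le m$. There are $N[p(k)\beta_k(a)+o(1)]$ monomers of degree $k$ with exactly $a$ neighbors in $F$. There are
\[
\eta N\,[\,q_kq_l\,\beta_{k-1}(a)\beta_{l-1}(b)+o(1)\,]
\]
ordered dimers whose members have degrees $k,l$ and exactly $a,b$ neighbors in $F$.
\end{lemma}

Fix such a network. Choose $\xi\to0$ so slowly that $m\eta$ and the $o(1)$ term in (a) are at most $\xi^2/2$ in absolute value. We will use two consequences.

{\bf (E) Expansion.} If $w(S)\ge\xi$, the set $S'$ of neurons with fewer than $m$ neighbors in $S$ has weight less than $\xi$. Otherwise (a) would give $e(S,S')\ge\xi^2M/2\ge mN$, which is impossible.

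{\bf (C) Cores.} The \emph{core} of a set is its largest subset in which every neuron has at least $m$ neighbors. A set of weight $1-o(1)$ has a core of weight $1-o(1)$. Indeed, the set spans $M/2-o(M)$ edges, and repeatedly deleting neurons with fewer than $m$ remaining neighbors removes at most $mN=o(M)$ of them. By (D1), if all neurons of a set fire together, its core fires at every step from then on.

\subsection{Saturation from any initial condition}

\begin{lemma}\label{sat}
In every self-sustained orbit, the heavy neurons that are not saturated have volume $o(\eta N)$. Moreover,
\begin{equation}\label{dec}
N\alpha=N\alpha_0+\sum_{(u,v)}\left(r_{uv}-\frac1{T_{k_u}}\right)+o(\eta N),
\end{equation}
where the sum runs over ordered dimers and $r_{uv}$ is the mean of the rates of $u$ and $v$.
\end{lemma}

\begin{proof}
Extend the final cycle periodically to all integer times. Define the weight of a time window as the weight of the set of neurons that fire in it. A full period has weight $1$.

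Take a shortest window of weight at least $2\xi$, and let $n$ be its number of steps. It contains a window of $\lceil n/2\rceil$ steps and weight at least $\xi$. Extend the latter by $R$ steps backward and one step forward. By (E) and (D2), the extended window has weight above $1-\xi$. Minimality gives $n\le\lceil n/2\rceil+R+1$, so $\lceil n/2\rceil\le R+2$ and the extended window has at most $2R+3$ steps.

One of these steps has weight at least $(1-\xi)/(2R+3)\ge\xi$. By (E) and (D1), the next step has weight above $1-\xi$. By (C), the set of saturated neurons has weight $1-o(1)$. A neuron with $m$ saturated neighbors is itself saturated, so Lemma~\ref{net}(b) gives the first claim.

The unsaturated heavy neurons and their neighbors therefore number $o(\eta N)$. Every other heavy neuron or monomer of degree $k$ has rate exactly $1/T_k$. Lemma~\ref{net}(c) now gives Eq.~(\ref{dec}).
\end{proof}

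\section{Analytical estimations}

Define
\begin{equation}\label{Cpm}
C_\pm=\sum_{k,l=2}^mq_kq_l\left(\rho^\pm_{kl}-\frac1{T_k}\right).
\end{equation}
By Eq.~(\ref{mm}), $C_+-C_-\ge q_m^2/2$. This is bounded away from zero in the scale-free ensemble.

\begin{theorem}\label{range}
Under Eqs.~(\ref{H}) and (\ref{G}), w.h.p.\ every self-sustained orbit satisfies
\[
C_--o(1)\le\kk\,(\alpha-\alpha_0)\le C_++o(1),
\]
and for every $C\in[C_-,C_+]$ some self-sustained orbit has $\kk(\alpha-\alpha_0)=C+o(1)$.
\end{theorem}

\begin{proof}
There are $\eta N[q_kq_l+o(1)]$ ordered dimers of type $(k,l)$. By Lemma~\ref{sat}, all but $o(\eta N)$ of them have only saturated outer neighbors. These eventually behave as driven dimers, so $\rho^-_{kl}\le r_{uv}\le\rho^+_{kl}$. Equation~(\ref{dec}) gives the bounds.

For the converse, let $S$ be the core of the set of heavy neurons. It has weight $1-o(1)$ by (C). By maximality it satisfies the hypothesis of Lemma~\ref{net}(b), so all but $o(\eta N)$ dimers have all their outer neighbors in $S$.

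Let $S$ fire at time $0$. It then fires forever, whatever the other neurons do, and these dimers evolve as independent driven dimers. Write $C=\phi C_++(1-\phi)C_-$ with $\phi\in[0,1]$. Within each type, start a fraction $\phi$ of them, up to rounding, on a fastest cycle and the rest on a slowest one. Equation~(\ref{dec}) gives the claim.
\end{proof}

\subsection*{Best possible accuracy}

Consider any estimate of $\alpha$ that does not use the initial condition. It may use the whole adjacency matrix. By Theorem~\ref{range}, w.h.p.\ its error on some self-sustained orbit is at least
\begin{equation}\label{best}
\frac{C_+-C_--o(1)}{2\kk}.
\end{equation}
The estimate $\alpha_0+(C_++C_-)/(2\kk)$, which uses only $p(k)$, matches this bound up to $o(1/\kk)$.

We now evaluate the constants for the neuron parameters of Ref.~\cite{PMFM}: $\theta=1$, $I_{ext}=0.85$, $\tau_m=10$ and $g=0.2$. Here $m=5$, $T_2=3$ and $T_3=T_4=2$. By Eq.~(\ref{dyn}), a member of a driven dimer that fires at time $t$ fires next as follows.
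\begin{itemize}
\item Degree 2: at $t+3$ if its partner fires at least twice in $[t,t+2]$; otherwise at $t+4$ if its partner fires in $[t,t+3]$; otherwise at $t+5$.
\item Degree 3: at $t+2$ if its partner fires in $[t,t+1]$, and otherwise at $t+3$.
\item Degree 4: at $t+2$.
\item Degree 5: at $t+1$ if its partner fires at $t$, and otherwise at $t+2$.
\end{itemize}
Following these rules from each relative phase gives, for either order of the degrees,
\[
\begin{array}{c|cccccc}
\text{type}&(2,2)&(2,3)&(2,4)&(2,5)&(5,5)&\text{others}\\ \hline
\rho^+=\rho^s&1/4&5/14&3/8&1/2&1&1/2\\
\rho^-=\rho^a&1/4&5/14&3/8&3/8&1/2&1/2
\end{array}
\]
In regimes (A) and (B), $p(k)\to k^{-2}/Z$ with $Z=\pi^2/6-1$. To three decimals, the limits are
\[
\alpha_0=0.607,\qquad C_-=-0.451,\qquad C_+=-0.343 .
\]
The best possible error is therefore about $0.054/\kk$.

For comparison, the equation of Ref.~\cite{PMFM} reads $\alpha=\sum_kp(k)/\max\{1,T(g\alpha k)\}$. At $\alpha=\alpha_0$, the values of $T(g\alpha k)$ for $k=2,3,4,5$ exceed $3.4$, $2.4$, $1.8$ and $1.4$. The right hand side is then below $0.57$, so the roots of that equation do not converge to the true rate. It assigns the mean rate $\alpha$ to the neighbors of a neuron, whereas almost every link ends at a saturated hub.

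\section{Single-spike initial conditions}

\subsection{Dependence on the seed}

The extreme states of Theorem~\ref{range} were prepared dimer by dimer. We now allow only the stimulus of (D3). Let $B_t$ be the set of neurons within distance $t$ of the seed $s$, and let $w_t=w(B_t)$. Let $x(s)$ be a term of the sequence $w_0,w_1,\dots$ closest to $1/2$. With $y=1-x$, define
\begin{equation}\label{Phi}
\Phi(x)=\sum_{k,l=2}^mq_kq_l\left[\rho^s_{kl}-\frac1{T_k}
+2(1-y^{k-1})\,y^{l-1}\,(\rho^a_{kl}-\rho^s_{kl})\right].
\end{equation}
Note that $\Phi(0)=\Phi(1)$. Only the term $k=l=m$ contains $y^{2m-2}$, and by Eq.~(\ref{mm}) its coefficient is $q_m^2$. Thus $\Phi$ is not constant when $p(m)>0$.

\begin{theorem}\label{single}
Under Eqs.~(\ref{H}) and (\ref{G}), w.h.p.\ every seed $s$ starts a self-sustained orbit, and
\[
\kk\,(\alpha-\alpha_0)=\Phi(x(s))+o(1).
\]
With $y=1-x(s)$, there is also an integer $t_0$ such that, at all sufficiently late times,
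\begin{equation}\label{signal}
{\rm Firing~Rate}(t)=\sum_kp(k)\Big[(1-y^k)\,\mathbf 1\{T_k\mid t-t_0\}+y^k\,\mathbf 1\{T_k\mid t-t_0-1\}\Big]+o(1).
\end{equation}
\end{theorem}

\begin{proof}
Let $t$ be the first time with $w_t\ge\xi$, and put $B_{-1}=\emptyset$. By (E), $w_{t+1}>1-\xi$. In particular, no term other than $w_t$ can lie in $[\xi,1-\xi]$.

The neurons that fire at time $t+1$ have weight above $1-3\xi$. If the layer $B_t\setminus B_{t-1}$ has weight at least $\xi$, this follows from (D3), (E) and (D1). Otherwise $w_t<2\xi$, and the next layer alone has the required weight. By (C), some set $S$ of weight $1-o(1)$ fires at all times from $t+1$ on. Thus the orbit is self-sustained.

Apply Lemma~\ref{net}(d) to $(H\cap S)\setminus B_{t-1}$, which has weight $1-o(1)$. All but $o(N)$ monomers and $o(\eta N)$ dimers have all their outer neighbors in this set and do not contain the seed. We restrict attention to these. Their neurons are at rest up to time $t$.

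Let $F=H\cap(B_t\setminus B_{t-1})$, so that $w(F)=w_t+o(1)$. At time $t+1$ each of the neurons just selected fires if it has a neighbor in $F$. Otherwise it is still at rest, and it fires at time $t+2$. From time $t+1$ on, all outer neighbors fire at every step.

A dimer of type $(k,l)$ therefore reaches the rate $\rho^s_{kl}$ if both members or neither member have a neighbor in $F$. It reaches $\rho^a_{kl}$ if only the first has one, and $\rho^a_{lk}$ if only the second has one. Put $y=1-w_t$. By Lemma~\ref{net}(d), the number of ordered dimers in which only the first has one is
\[
\eta N\,[q_kq_l(1-y^{k-1})y^{l-1}+o(1)].
\]
The opposite case contributes the same total after exchanging $k$ and $l$. Equation~(\ref{dec}) gives $\kk(\alpha-\alpha_0)=\Phi(w_t)+o(1)$.

Likewise, $N[p(k)(1-y^k)+o(1)]$ monomers of degree $k$ start at time $t+1$, and $N[p(k)y^k+o(1)]$ start at time $t+2$. Each then fires with period $T_k$. All but $o(N)$ of the other neurons are heavy and saturated. This gives Eq.~(\ref{signal}) with $t_0=t+1$.

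If $w_t\le1-\xi$, then $x(s)=w_t$ and we are done. Otherwise $w_t=1-o(1)$ and $x(s)$ is within $\xi$ of $0$ or $1$. The formulas then follow from $\Phi(0)=\Phi(1)$, lowering $t_0$ by one if $x(s)$ is near $0$.
\end{proof}

For the parameters of the previous Section, Eq.~(\ref{Phi}) becomes
\[
\Phi(x)=C_+-\tfrac14q_2q_5\,(y+y^4-2y^5)-q_5^2\,y^4(1-y^4).
\]
It equals $C_+$ at $y=0$ and $(C_++C_-)/2$ at $y^4=1/2$. The signal depends on $x$ already at leading order. Its component of period $3$ has amplitude proportional to $[1-3y^2(1-y^2)]^{1/2}$, which varies by a factor of two.

\subsection{Size effects in scale-free networks}

It remains to find which values of $x(s)$ occur. The next result is proved in the Supplementary.

\begin{theorem}\label{seeds}
In the scale-free ensemble, let the seed $s$ have degree $d$ and be chosen using the degrees alone.

(i) In regime (A), if $\ln d/\ln K\to z\in(0,1)$, then $x(s)\to z$ in probability. If $d$ is fixed, $x(s)$ converges in law to the maximum of $d$ independent uniform variables on $[0,1]$.

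(ii) In regime (B), let $d\ge K^{2\epsilon}$ and $\Lambda=\ln(K^{1+\epsilon}/d)$. If $\epsilon^n\Lambda\to\sigma\in(0,\infty)$ for some integers $n=n(N)$, then $x(s)\to e^{-\sigma}$ in probability.

(iii) In both regimes, w.h.p.\ every point of $[0,1]$ is within $o(1)$ of $x(s')$ for some neuron $s'$.
\end{theorem}

Thus, in these regimes, the best possible error over single-spike stimuli is given by Eq.~(\ref{best}) with $C_+-C_-$ replaced by $\max\Phi-\min\Phi$ over $[0,1]$. For the parameters above, this is at least half of the error over all initial conditions. Part (ii) has a further consequence.

\begin{corollary}
For any parameters satisfying Eq.~(\ref{G}) there is $\epsilon_0>0$ with the following property. For every fixed $\gamma\in(2,2+\epsilon_0)$, the rate $\alpha$ that follows stimulation of a neuron of maximal degree does not converge in law as $N\to\infty$.
\end{corollary}

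\begin{proof}
Suppose it converges for each member of a sequence $\epsilon_j\downarrow0$. At fixed $\epsilon_j$, both $\kk$ and $\alpha_0$ converge in probability to constants. Hence $\kk(\alpha-\alpha_0)$ has a limiting law $\nu_j$.

Fix $\sigma>0$ and take $N_j=\lceil\exp(2\sigma\epsilon_j^{-n_j-1})\rceil$. Choose the integer $n_j\ge3$ so large that the law of $\kk(\alpha-\alpha_0)$ is within $1/j$ of $\nu_j$ in the L\'evy metric. This sequence lies in regime (B). W.h.p.\ the maximal degree is at least $K/2$, so $\Lambda=\epsilon_j\ln K+O(1)$ and $\epsilon_j^{n_j}\Lambda\to\sigma$.

By Theorems~\ref{single} and \ref{seeds}, $\nu_j$ tends to the point mass at $\Phi_*(e^{-\sigma})$, where $\Phi_*$ is Eq.~(\ref{Phi}) with $q_k=1/(Zk)$. The laws $\nu_j$ do not depend on $\sigma$, but $\Phi_*$ is a nonconstant polynomial. This is a contradiction.
\end{proof}

\section{Discussion}

High heterogeneity makes the firing rate predictable because every self-sustained state saturates the neurons that carry almost all the links. What remains are mostly single neurons under constant drive, whose rates are unique, and adjacent pairs, which can lock in more than one way. The pairs involve a fraction of order $1/\kk$ of a scale-free network, and they set the best accuracy available without knowledge of the initial condition.

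In this limit, two observations of Ref.~\cite{PMFM} become theorems: any single spike starts the activity, and the mean rate is independent of the starting procedure to leading order. The first correction to the rate and the shape of the signal depend on how the first wave divides the hubs between two consecutive steps.

Our results are asymptotic, and we have not made the error terms or $\epsilon_0$ explicit. At $\gamma=2$ the small parameter decreases only as $1/\ln N$, so the theorems give no numerical error bound at the sizes simulated in Ref.~\cite{PMFM}. Exponents far from $2$, couplings $g\le\theta-I_{ext}$ and inhomogeneous couplings are not covered.

\section*{Supplementary}

\subsection*{Subgraph counts}

Let $\Gamma$ be a graph on the neurons with $h$ edges and degrees $f_i$. Put $\omega(\Gamma)=M^{-h}\prod_i(k_i)_{f_i}$, where $(k)_f$ is the falling factorial. We use two results of Gao and Ohapkin \cite{GO} on uniform simple graphs with $k_{max}^2=o(M)$. Their Theorem 4 gives, for $h\le M/8$,
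\begin{equation}\label{GO}
\PP(\Gamma\subseteq G)=\omega(\Gamma)\left[1+O\!\left(\frac{h+k_{max}^2}{M}\right)\right]^h .
\end{equation}
Their Corollary 11 implies that $G$ is connected w.h.p.\ if all degrees are at least two and only $o(M)$ of them equal two. Both apply here, since $k_{max}^2\le N=\eta M$.

Consider a family of graphs with at most $r$ edges each, such that two distinct members contained in $G$ never share an edge. Let $X$ count the members contained in $G$, and let $\mu$ be the sum of $\omega$ over the family. For fixed $r$ and $\delta>0$ there is $c>0$ such that, for large $N$,
\begin{equation}\label{tail}
\PP(X\ge\mu+\delta L)\le e^{-cL}\qquad\text{whenever }\max\{\mu,\sqrt N\}\le L\le M .
\end{equation}
To prove this, take $n=\lceil\kappa L\rceil$ with $\kappa=\kappa(r,\delta)$ small. Since $\omega$ is submultiplicative on edge-disjoint unions, Eq.~(\ref{GO}) gives $\EE(X)_n\le(\mu+\delta L/4)^n$. On the event in question, $(X)_n\ge(\mu+\delta L/2)^n$. Markov's inequality bounds its probability by $[(4+\delta)/(4+2\delta)]^n$.

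\subsection*{Proof of Lemma \ref{net}}

{\bf (a)} Apply Eq.~(\ref{tail}) with $L=M$ to the edges between two disjoint sets, and to the edges inside one set. There are at most $4^N=e^{o(M)}$ choices. Splitting general $S,S'$ into their intersection and differences gives the upper bound in (a). The lower bound follows from $e(S,S')=\vol S-e(S,(S')^c)$.

{\bf (b)} Let $U\subseteq H$ satisfy $\eta^2N\le\vol U\le M/10$. For the edges joining $U$ to $U\cup H^c$ we have $\mu\le(1/10+\zeta)\vol U$. Apply Eq.~(\ref{tail}) with $L=\vol U$ and $\delta=1/10$. There are at most $2^{\eta^3N}$ sets $U$, so w.h.p.\ each has fewer than $\vol U/4$ such edges.

Now take $S$ as in the statement and $U=H\setminus S$. Every member of $U$ has at least half of its neighbors in $S^c\subseteq U\cup H^c$, which gives at least $\vol U/4$ such edges. Hence $\vol U<\eta^2N$.

Call a heavy neuron of degree $k$ \emph{poor} if at least $j=\lceil(k-m)/2\rceil+1$ of its neighbors are not hubs. Note that $j\ge2$ and $k\le m+2j$. By Eq.~(\ref{GO}), uniformly in $k$,
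\[
k\,\PP(\text{poor})\le k\binom kj(2\zeta)^j\le(m+2j)\,2^m(8\zeta)^j=O(\zeta^2)=o(\eta).
\]
So w.h.p.\ the poor neurons have volume $o(\eta N)$. Any other heavy neuron outside $S$ has at least $k-(j-1)-(m-1)\ge k/(2m+2)$ neighbors in $U$. These neurons have total volume at most $(2m+2)\vol U=o(\eta N)$.

{\bf (c)} By Eq.~(\ref{GO}), the expected number of paths on three light neurons is $O(N^3/M^2)=O(\eta^2N)$. Every light neuron outside the monomers and dimers lies on such a path. Markov's inequality gives (c).

{\bf (d)} By Eq.~(\ref{GO}) with $h=1,2$, the number of ordered adjacent pairs of degrees $k,l$ has mean $\eta N[q_kq_l+o(1)]$ and variance $o(\eta^2N^2)$. Together with (c), this gives the stated totals, summed over $a$ and $b$, for dimers and for monomers.

Fix $F,k,l,a,b$. Represent a possible dimer by the graph of all the edges at its two members. Distinct dimers of $G$ then share no edge. Summing over the ordered pair of members and over their outer neighbors gives
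\[
\sum\omega\le\frac{N^2p(k)p(l)\,kl}{M}\,\beta_{k-1}(a)\beta_{l-1}(b)=\eta N\,q_kq_l\,\beta_{k-1}(a)\beta_{l-1}(b).
\]
When $(k,a)=(l,b)$, each graph appears twice, both in this sum and in the count of ordered dimers.

Use Eq.~(\ref{tail}) with $L=m^2\eta N$ and a union bound over the at most $2^{\eta^3N}$ sets $F$. This proves the upper bounds in (d) for all $a,b$ at once. They add up to the known total, so the lower bounds follow. Monomers are treated in the same way, with $L=N$. \qed

\subsection*{Proof of Theorem \ref{seeds}}

{\bf Degrees.} For fixed $\delta>0$, each range $[D,(1+\delta)D]\subseteq[2,K]$ that contains an integer is expected to hold at least $N^{1/3}$ neurons. By Chernoff's bound, w.h.p.\ all these counts are $1+o(1)$ times their means. We condition on such degrees.

Let $Q(D)$ be the weight of the neurons of degree at least $D$. Summing $k^{-1-\epsilon}$ gives the stated orders of $\kk$, and
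\begin{align}
w\{i:D\le k_i\le2D\}&\asymp\eta D^{-\epsilon} &&\text{for }1\le D\le K/2,\label{block}\\
Q(D)&=1-\ln D/\ln K+o(1) &&\text{in (A), for }1\le D\le K,\label{QA}\\
Q(D)&=[1+o(1)]D^{-\epsilon} &&\text{in (B), for }1\le D\le K^{1-\epsilon/2}.\label{QB}
\end{align}
By Eq.~(\ref{block}), the sum in Eq.~(\ref{H}) is $O(\ln\kk)$, so Eq.~(\ref{H}) holds.

{\bf First step.} Suppose $d\eta K^{-\epsilon}\to\infty$, and put $\Lambda=\ln(K^{1+\epsilon}/d)$ in either regime. Equation~(\ref{block}) gives $\sum_jk_j^2=O(M\eta K^{1-\epsilon})$, so $\EE w_1=O(\eta^2e^{-\Lambda})$ by Eq.~(\ref{GO}).

The number of neighbors of $s$ with degree at least $K/2$ has mean $\asymp d\eta K^{-\epsilon}$. By Eq.~(\ref{GO}) with $h=2$, its variance is negligible compared with its squared mean. Markov's and Chebyshev's inequalities give, w.h.p.,
\begin{equation}\label{first}
4w_0\le\eta^3e^{-\Lambda}\le w_1\le\eta\,e^{-\Lambda}.
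\end{equation}

{\bf Later steps.} Reveal all edges that meet $B_{t-1}$, and suppose that $4w_{t-1}\le w_t=o(1)$. The remaining graph is uniform with the residual degrees, whose sum is $[1-o(1)]M$. The layer $Y=B_t\setminus B_{t-1}$ has residual volume between $w_tM/2$ and $w_tM$. We claim that, conditionally, each $j\notin B_t$ satisfies
\begin{equation}\label{step}
\PP(j\in B_{t+1})\le2k_jw_t,\qquad \PP(j\notin B_{t+1})\le\frac4{k_jw_t}.
\end{equation}

The first bound follows from Eq.~(\ref{GO}). For the second we use a switching as in Ref.~\cite{GO}. In a residual graph where $j$ has no neighbor in $Y$, choose oriented edges $ju$, $iv$ and $u'v'$ with $i\in Y$. Require that $u',v'\notin\{i,j,u,v\}$ and that $uu'$ and $vv'$ are not edges. This excludes only $O(K^2)=o(M)$ choices of $u'v'$, so there are at least $k_jw_tM^2/4$ choices in all. Replace the three edges by $ji$, $uu'$ and $vv'$. The result is a simple graph with the same degrees, in which $i$ is the only neighbor of $j$ in $Y$. Each such graph therefore arises in at most $M^2$ ways, which proves the claim.

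By Eq.~(\ref{step}), a neuron outside $B_t$ of degree at most $\eta/w_t$ joins $B_{t+1}$ with probability $O(\eta)$. One of degree at least $1/(\eta w_t)$ fails to join with probability $O(\eta)$. The degrees in between have weight $O(\eta\ln(1/\eta))=o(1)$. Hence, w.h.p.,
\begin{equation}\label{last}
w_{t+1}=Q(1/w_t)+o(1).
\end{equation}
Recall from the proof of Theorem~\ref{single} that a term $w_t$ bounded away from $0$ and $1$ must be $x(s)$.

{\bf Part (i).} If $d=K^{z+o(1)}$, Eq.~(\ref{first}) gives $w_1=K^{z-1+o(1)}$. Equations~(\ref{last}) and (\ref{QA}) then give $w_2=z+o(1)$.

If $d$ is fixed, Eqs.~(\ref{GO}) and (\ref{QA}) show that the numbers $\ln k_j/\ln K$ for the $d$ neighbors of $s$ are asymptotically independent and uniform. Let $z$ be their maximum. Reveal the edges at $s$, and apply Eq.~(\ref{first}) to each neighbor in the residual graph. W.h.p.\ this gives $w_2=K^{z-1+o(1)}$ and $4w_1\le w_2=o(1)$. Hence $w_3=z+o(1)$.

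{\bf Part (ii).} Put $\ell_t=\epsilon^{t-1}\Lambda$. We have $\epsilon^{-2}\ll\epsilon\ln K\le\Lambda\le(1-\epsilon)\ln K$ and $\ell_n\sim\sigma/\epsilon$. For large $N$ it follows that $n\ge3$ and
\[
\ell_t^5e^{\ell_t}\le K^{1-\epsilon/2}\quad(1\le t\le n),\qquad
\ell_t\le\ell_{t+1}^3\quad(1\le t<n).
\]
In particular $\ell_t^{5\epsilon}\le\ell_{t+1}$ for $t<n$. We show by induction that w.h.p., for all $1\le t\le n$,
\begin{equation}\label{ind}
\ell_t^{-4}e^{-\ell_t}\le w_t\le\ell_t^4e^{-\ell_t},\qquad 4w_{t-1}\le w_t .
\end{equation}
The case $t=1$ follows from Eq.~(\ref{first}). Assume Eq.~(\ref{ind}) for some $t<n$. By Eqs.~(\ref{step}), (\ref{block}) and (\ref{QB}), the conditional mean of $w_{t+1}$ is at most
\[
w_t+\sum_j\frac{k_j}M\min\{1,2k_jw_t\}=O(w_t^\epsilon)=O(\ell_{t+1}e^{-\ell_{t+1}}).
\]
So the upper bound at $t+1$ fails with probability $O(\ell_{t+1}^{-3})$.

For the lower bound take $D=\ell_t/w_t\le\ell_t^5e^{\ell_t}$. Each neuron of degree at least $D$ lies outside $B_{t+1}$ with probability at most $4/\ell_t$. By Markov's inequality, with probability at least $1-8/\ell_t$,
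\[
w_{t+1}\ge\frac{Q(D)}2\ge\frac{e^{-\ell_{t+1}}}{4\ell_{t+1}}\ge4w_t .
\]
The failure probabilities add up to $O(1/\ell_n)=o(1)$, which completes the induction. Finally $\ell_n^{4\epsilon}\to1$, so Eqs.~(\ref{last}) and (\ref{QB}) give $w_{n+1}=w_n^\epsilon+o(1)=e^{-\sigma}+o(1)$.

{\bf Part (iii).} By Eq.~(\ref{block}), every range $[D,2D]\subseteq[2,K]$ contains the degree of some neuron. In regime (A), part (i) therefore supplies a seed for each fixed $z\in(0,1)$. In regime (B), fix $\sigma>0$ and choose $n$ with $\epsilon\ln K<\sigma\epsilon^{-n}\le\ln K$. Some seed with $d\ge K^{2\epsilon}$ has
\[
\Lambda=\min\{\sigma\epsilon^{-n},(1-\epsilon)\ln K\}+O(1).
\]
Then $\epsilon^n\Lambda\to\sigma$, and part (ii) applies. A union bound over a finite grid in $(0,1)$, refined sufficiently slowly, completes the proof. \qed

\end{document}
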